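# Selective Sampling with Drift: A Direct Proof of the Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Moroshko and Crammer introduced LASEC, a second-order classifier for drifting targets, and its selective sampling version LASEC-SS. They derived mistake bounds for both from a regression theorem, which in turn rests on a dynamic program and a matrix inequality. We prove the same bounds directly, with the same constants and for arbitrary sequences. Each update is handled by one application of the Cauchy–Schwarz inequality and the expansion of one square. We also recover the explicit corollaries of the bounds, in slightly stronger form. Only elementary linear algebra and probability are assumed.

## 1 Introduction

In online binary classification, a learner guesses the label of each instance as it arrives. When the benchmark is one fixed linear classifier, a standard algorithm is the second-order perceptron [4]. Cesa-Bianchi, Gentile and Zaniboni [5] adapted it to *selective sampling*, where a label is seen only on request, by querying at random with a probability that decreases with the margin.

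Moroshko and Crammer [10] extended both algorithms to a benchmark that drifts. Their main results are the mistake bounds for LASEC and LASEC-SS [10, Theorems 2 and 4]. The proof begins by quoting a regression bound [9, Theorem 4], and most of the work lies there. One first minimizes a penalized square loss over all comparator sequences by dynamic programming [9, Lemmas 1 and 2]. One then computes how the minimum changes in a round, and controls the change by a semidefinite inequality [9, Lemma 3].

We know of no other published proof of these bounds, but later and related work suggests other routes. A drifting comparator can be encoded as a fixed one in a larger space, as in Busuttil and Kalnishkan [3] and Jacobsen et al. [8]. This route needs the stationary theorem, and also an argument identifying the enlarged algorithm with the $d$-dimensional recursion of LASEC. The mirror descent analysis of Orabona, Crammer and Cesa-Bianchi [11] handles stationary second-order algorithms briefly, but assumes a fixed comparator and an additive update. Our proof follows the recursion of LASEC itself and uses no auxiliary learning or optimization problem (Table 1).

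| Route | Auxiliary problem | Work needed to reach the key inequality (7) |
|---|---|---|
| [10], through [9] | Regression with drift | Dynamic program, increment of its value, semidefinite inequality |
| Encoding as in [3, 8] | Stationary learning in a larger space | Stationary bound, equivalence of the two algorithms |
| This work | None | Cauchy–Schwarz, expansion of a square |

*Table 1: Routes to the mistake bounds.*

Several ingredients are borrowed.

- Measuring progress by a distance to the comparator is standard [2, 7].
- Yasini and Pelckmans [12] use the same kind of potential as ours for the Kalman filter. They separate the drift at the price of a factor $1+1/\alpha$ on the potential, and control the excess under stability assumptions. Here the factor is one, so the sum telescopes.
- Inequality (5), which achieves this, extends the classical inequality for the parallel sum of two matrices [1]. That inequality is the case of a zero instance.
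- The closing steps, rescaling the comparator and averaging over the queries, are those of [5, 10].

Our contribution is the short path from the algorithm to (7).

## 2 Problem setting

Fix arbitrary examples $(x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ and comparators $u_t\in\mathbb R^d$ for $t=1,\dots,T$. Let $M_t$ and $Z_t$ be the indicators of a mistake and of a query in round $t$. Mistakes count whether or not the label is queried. For $\gamma>0$ put $\ell_{\gamma,t}(u)=\max\{0,\gamma-y_tu^\top x_t\}$ and

$$
L=\sum_{t=1}^T\ell_{\gamma,t}(u_t),\qquad 
\bar L=\mathbb E\sum_{t=1}^T M_tZ_t\,\ell_{\gamma,t}(u_t).
$$

The learner updates in the rounds $t_1<\dots<t_m$ with $M_tZ_t=1$. As in [10], we index these rounds by the update counter, so $x_k,y_k,u_k$ stand for $x_{t_k},y_{t_k},u_{t_k}$. In particular, $u_1$ below is the comparator at the first update (arbitrary if $m=0$). The drift is also measured along the updates:

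$$
V_m=\sum_{k=2}^m\|u_k-u_{k-1}\|^2 .
$$

For a positive definite matrix $D$ we write $\|z\|_D^2=z^\top Dz$, and $|D|$ for its determinant.

## 3 Algorithms

We restate the algorithm of [10].

> **LASEC-SS.** The parameters are $0<b<c$ and $a>0$. Start from $D_0=\frac{bc}{c-b}I$, $e_0=0$ and $k=1$. In round $t$:
>
> 1. Compute $S_t=(D_{k-1}^{-1}+c^{-1}I)^{-1}+x_tx_t^\top$ and $\hat p_t=x_t^\top S_t^{-1}(I+c^{-1}D_{k-1})^{-1}e_{k-1}$.
> 2. Predict $\operatorname{sign}(\hat p_t)$, breaking ties by a fixed rule.
> 3. Query $y_t$ with probability $a/(a+|\hat p_t|)$.
> 4. If the query reveals a mistake, set $D_k=S_t$ and $e_k=(I+c^{-1}D_{k-1})^{-1}e_{k-1}+y_tx_t$, and increase $k$ by one.
>
> **LASEC** is the version that always queries ($a=\infty$).

Every $D_k$ is positive definite. Write $\hat p_k$ for $\hat p_{t_k}$, and define

$$
A_k=(D_{k-1}^{-1}+c^{-1}I)^{-1},\qquad w_k=D_k^{-1}e_k,\qquad v_k=D_k^{-1}A_kw_{k-1}.
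$$

Since $(I+c^{-1}D_{k-1})^{-1}=A_kD_{k-1}^{-1}$, the $k$th update reads

$$
D_k=A_k+x_kx_k^\top,\qquad \hat p_k=v_k^\top x_k,\qquad w_k=v_k+y_kD_k^{-1}x_k. \tag{1}
$$

So the algorithm moves from $w_{k-1}$ to $v_k$ without using the label, and then takes a perceptron step in the metric $D_k$. The vector $v_k$ is the "forward" predictor of [2, 9].

## 4 Analysis

Both bounds involve the quantities

$$
R=b\|u_1\|^2+cV_m+\sum_{k=1}^m(u_k^\top x_k)^2,\qquad 
Q=\sum_{k=1}^m x_k^\top D_k^{-1}x_k .
$$

**Theorem 1** ([10, Theorem 2]). *For all examples, all comparators and every $\gamma>0$, the number $m$ of mistakes of LASEC satisfies*

$$
m\le\frac{L}{\gamma}+\frac1\gamma\sqrt{RQ}.
$$

**Theorem 2** ([10, Theorem 4]). *For all examples, all comparators and every $\gamma>0$, LASEC-SS with parameter $a>0$ satisfies*

$$
\mathbb E\sum_{t=1}^TM_t\le\frac{\bar L}{\gamma}+\frac{a}{2\gamma^2}\,\mathbb E R+\frac1{2a}\,\mathbb E Q. \tag{2}
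$$

*Its expected number of queries is $\sum_{t=1}^T\mathbb E\big[a/(a+|\hat p_t|)\big]$.*

**Remark 3.** In [10], the terms $b\|u_1\|^2$ and $cV_m$ of (2) are printed outside the expectation. The first is not random, because the margin is zero and every label is queried until the first update. The second is random and must be read as $c\,\mathbb EV_m$, which is also what the proof in [10] yields. Appendix A shows that a realized value of $V_m$ cannot be used instead.

One argument proves both theorems.

**Proof.** If no update occurs, then every label is queried and no mistake is made, so assume $m\ge1$. Put $u_0=(1-b/c)u_1$ and

$$
\Phi_k=\|u_k-w_k\|_{D_k}^2\qquad(0\le k\le m).
$$

Since $w_0=0$, this choice of $u_0$ gives

$$
\Phi_0+c\|u_1-u_0\|^2=\Big(\frac{b(c-b)}{c}+\frac{b^2}{c}\Big)\|u_1\|^2=b\|u_1\|^2 .
$$

*One update.* Fix $k\ge1$, and let $z=u_k-v_k$ and $g=A_kz$. We compute $\|z\|_{D_k}^2$ in two ways. From $D_k=A_k+x_kx_k^\top$ and $z^\top A_kz=g^\top A_k^{-1}g$,

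$$
\|z\|_{D_k}^2=\|g\|_{D_{k-1}^{-1}}^2+c^{-1}\|g\|^2+(z^\top x_k)^2. \tag{3}
$$

The definition of $v_k$ gives $D_kz=A_k(u_k-w_{k-1})+x_kx_k^\top u_k$, so also

$$
\|z\|_{D_k}^2=g^\top(u_{k-1}-w_{k-1})+g^\top(u_k-u_{k-1})+(z^\top x_k)(u_k^\top x_k). \tag{4}
$$

The right sides of (3) and (4) are $\|\xi\|^2$ and $\xi^\top\eta$, where

$$
\xi=\big(D_{k-1}^{-1/2}g,\ \ c^{-1/2}g,\ \ z^\top x_k\big),\qquad
\eta=\big(D_{k-1}^{1/2}(u_{k-1}-w_{k-1}),\ \ c^{1/2}(u_k-u_{k-1}),\ \ u_k^\top x_k\big).
$$

By Cauchy–Schwarz, $\|\xi\|^2=\xi^\top\eta$ implies $\|\xi\|^2\le\|\eta\|^2$. That is,

$$
\|z\|_{D_k}^2\le\Phi_{k-1}+c\|u_k-u_{k-1}\|^2+(u_k^\top x_k)^2. \tag{5}
$$

By (1), $u_k-w_k=z-y_kD_k^{-1}x_k$ and $z^\top x_k=u_k^\top x_k-\hat p_k$. The round is a mistake, so $y_k\hat p_k=-|\hat p_k|$. Expanding the square gives

$$
\Phi_k=\|z\|_{D_k}^2-2\big(y_ku_k^\top x_k+|\hat p_k|\big)+x_k^\top D_k^{-1}x_k. \tag{6}
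$$

*Summation.* Insert (5) into (6), sum over $k$, and use $\Phi_m\ge0$:

$$
2\sum_{k=1}^m\big(y_ku_k^\top x_k+|\hat p_k|\big)\le R+Q. \tag{7}
$$

This holds on every run and for every comparator sequence. Apply it to $(\alpha/\gamma)u_t$ with $\alpha>0$, and use $y_tu_t^\top x_t\ge\gamma-\ell_{\gamma,t}(u_t)$. After dividing by $2\alpha$ we get

$$
\sum_{t=1}^TM_tZ_t\,\frac{\alpha+|\hat p_t|}{\alpha}
\le\frac1\gamma\sum_{t=1}^TM_tZ_t\,\ell_{\gamma,t}(u_t)+\frac{\alpha R}{2\gamma^2}+\frac{Q}{2\alpha}. \tag{8}
$$

The left side of (8) is at least $m$, and the infimum over $\alpha>0$ of the last two terms is $\sqrt{RQ}/\gamma$. This proves Theorem 1.

For Theorem 2, take $\alpha=a$. Given $Z_1,\dots,Z_{t-1}$, both $M_t$ and $\hat p_t$ are determined, and $Z_t$ has mean $a/(a+|\hat p_t|)$. So the left side of (8) has expectation $\mathbb E\sum_tM_t$, which proves (2). The same conditional mean gives the expected number of queries. ∎

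**Remark 4.** The regression theorem on which [10] relies follows from the same computation. The identity $\|\xi\|^2=\xi^\top\eta$ gives $\|\eta\|^2-\|\xi\|^2=\|\eta-\xi\|^2$, and the last coordinate of $\eta-\xi$ is $\hat p_k$. So $\hat p_k^2$ may be added to the left side of (5). With real labels and an update in every round, (6) becomes

$$
\Phi_k=\|z\|_{D_k}^2-2y_k(u_k^\top x_k-\hat p_k)+y_k^2\,x_k^\top D_k^{-1}x_k .
$$

Summing gives

$$
\sum_k(y_k-\hat p_k)^2\le b\|u_1\|^2+cV_m+\sum_k(y_k-u_k^\top x_k)^2+\sum_ky_k^2\,x_k^\top D_k^{-1}x_k,
$$

which implies [9, Theorem 4].

We turn to the explicit corollaries in [10], which need an estimate of $Q$. The determinant step below follows [6, 9]. An induction on the trace replaces the eigenvalue estimates of [9, Lemmas 6 and 7].

**Lemma 5.** *Suppose $\|x_t\|\le X$ for all $t$, and let $\Lambda=X^2+\max\{bd,\,X\sqrt{cd}\}$. On every run,*

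$$
Q\le\ln|D_m/b|+m\Lambda/c .
$$

**Proof.** The case $m=0$ follows from $D_0\succeq bI$, so let $m\ge1$. Since $|A_k|=|D_k|\,(1-x_k^\top D_k^{-1}x_k)$, we have

$$
x_k^\top D_k^{-1}x_k\le\ln|D_k|-\ln|A_k| .
$$

Also $A_1=bI$, and $\ln|D_k|-\ln|A_{k+1}|=\ln|I+D_k/c|\le\operatorname{Tr}(D_k)/c$. Therefore

$$
Q\le\ln|D_m/b|+\frac1c\sum_{k=1}^{m-1}\operatorname{Tr}(D_k),
$$

and it remains to show $\operatorname{Tr}(D_k)\le\Lambda$.

Put $h=X^2/d$ and $s=\max\{b,\sqrt{ch}\}$, so that $\Lambda=d(s+h)$. We have $\operatorname{Tr}(A_1)\le ds$. If $\operatorname{Tr}(A_k)\le ds$, then $\operatorname{Tr}(D_k)\le\Lambda$ by (1). The eigenvalues of $A_{k+1}$ are the images of those of $D_k$ under the increasing concave map $\lambda\mapsto c\lambda/(c+\lambda)$. By Jensen's inequality and $ch\le s^2$,

$$
\frac{\operatorname{Tr}(A_{k+1})}{d}\le\frac{c(s+h)}{c+s+h}\le\frac{cs+s^2}{c+s}=s .
$$

This completes the induction. ∎

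Lemma 5 implies the estimate of $Q$ used in [10], because

$$
\Lambda\le d\max\Big\{b+X^2,\ \tfrac12\big(3X^2+\sqrt{X^4+4X^2c}\big)\Big\}.
$$

Since $V_m$ depends on the run, and hence on $c$, we tune $c$ with a number $W$ that bounds the drift.

**Corollary 6.** *Let $X,W>0$ and $0<\varepsilon<1$, and suppose $\|x_t\|\le X$ for all $t$. Set*

$$
c=\Big(\frac{\sqrt2\,TdX}{W}\Big)^{2/3},\qquad b=\varepsilon c,\qquad 
\mu=\max\Big\{\frac{9X^2}{8},\frac{(b+X^2)^2}{8X^2}\Big\},
$$

*and assume $W\le\sqrt2\,TdX/\mu^{3/2}$. Define*

$$
\tilde R=b\|u_1\|^2+(\sqrt2\,dX)^{2/3}T^{2/3}W^{1/3}+\sum_{k=1}^m(u_k^\top x_k)^2,
$$

$$
B=\ln|D_m/b|,\qquad C=(4dX)^{2/3}T^{-1/3}W^{1/3}.
$$

*(i) If $V_m\le W$, then LASEC satisfies*

$$
m\le\frac L\gamma+\frac{\tilde RC}{2\gamma^2}+\frac1\gamma\sqrt{\frac{L\tilde RC}{\gamma}+\frac{(\tilde RC)^2}{4\gamma^2}+\tilde RB}\,.
$$

*(ii) If $\mathbb EV_m\le W$, then LASEC-SS satisfies*

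$$
\mathbb E\sum_{t=1}^TM_t\le\frac{\bar L}\gamma+\frac a{2\gamma^2}\,\mathbb E\tilde R+\frac1{2a}\Big(\mathbb EB+(4dX)^{2/3}T^{2/3}W^{1/3}\Big).
$$

**Proof.** The assumption on $W$ says that $c\ge\mu$. Hence $b+X^2\le X\sqrt{8c}$ and $X\le\sqrt c$, so $\Lambda/c\le dX\sqrt{8/c}=C$. Lemma 5 now gives $0\le Q\le B+mC$. Also, $\tilde R$ is $R$ with $cV_m$ replaced by $cW$. Part (ii) follows from Theorem 2 and $m\le T$.

For (i), let $r=\sqrt{\tilde R(B+mC)}$. Theorem 1 gives $m\le(L+r)/\gamma$. Substitute this into $r^2$ and complete the square:

$$
\Big(r-\frac{\tilde RC}{2\gamma}\Big)^2\le\frac{L\tilde RC}{\gamma}+\frac{(\tilde RC)^2}{4\gamma^2}+\tilde RB .
$$

Inserting the resulting bound on $r$ into $m\le(L+r)/\gamma$ proves (i). ∎

Corollaries 8 and 9 of [10] are these bounds with $V_m$ written for $W$, and with $B$ increased by $\varepsilon d/(1-\varepsilon)$. Our proof does not need that extra term.

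## 5 Conclusions

The mistake bounds for LASEC and LASEC-SS follow from a perceptron argument in the metric $D_k$. Inequality (5) accounts at once for the motion of the comparator, the change of metric, and the move from $w_{k-1}$ to $v_k$. The min-max problem of [9, 10] explains how the algorithms were designed, but their analysis does not require solving it.

## A Supplementary material

**The expectation on $V_m$ in Remark 3 is necessary.** Take $d=1$, $x_t=1$, $u_t=y_t$, $a=b=\gamma=1$ and $c=2$. Then $\bar L=0$, every $D_k$ equals $2$, and $Q=m/2$. After the first update the margin is $\pm1/4$, so with positive probability no further label is queried. Thus, for every label sequence, $V_m=0$ with positive probability.

If (2) held with this realized value in place of $\mathbb EV_m$, it would give

$$
\mathbb E\sum_tM_t\le\tfrac12+\tfrac34\,\mathbb Em\le\tfrac12+\tfrac34\,\mathbb E\sum_tM_t ,
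$$

and hence $\mathbb E\sum_tM_t\le2$ for every label sequence. But on independent uniform labels the learner makes $T/2$ mistakes on average, so some fixed sequence has $\mathbb E\sum_tM_t\ge T/2$. This is a contradiction for $T\ge5$.
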